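# FORECASTING VIA AN ESTIMATED NETWORK: A PLANTED CLIQUE BARRIER FOR THE PLUG-IN RULE

Claude

*Autonomous unpublished manuscript*

A sparse precision matrix is commonly estimated once and then plugged into forecasts and classifiers. We ask how much a better matrix estimator could improve these rules. Take $n$ Gaussian observations in dimension $p\ge n$, from a well-conditioned precision matrix with at most $d$ nonzero entries per row, and forecast one of $h$ unobserved variables. Let $p,d,h$ be powers of $n$, with $h$ polynomially smaller than $d^2$ and $d$ polynomially smaller than $\sqrt n$. Under the planted clique conjecture, the best worst-case squared error that a polynomial-time matrix estimator can guarantee for every such forecast is $d\min(d,h)/n$, up to a factor $n^{o(1)}$. Yet the error $O(d\sqrt h\log p/n)$ is attained by a matrix estimator with unrestricted running time, and also by a polynomial-time method that is told which forecast is wanted. The same holds for discriminant analysis with known means that differ in $h$ coordinates. For the LASSO tuned above the noise level, and for the adaptive LASSO and SCAD iterates started from it, the lower bound needs no conjecture.

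**1. Introduction.** An estimated network is often judged by the predictions it produces. Fan, Feng and Wu (2009) fitted sparse precision matrices with the LASSO, adaptive LASSO and SCAD penalties, and compared the fits on two tasks. The first, taken from Huang et al. (2006), was to forecast late arrivals at a call center from early ones. The second was to classify breast cancer patients by linear discriminant analysis. In both, the matrix was fitted and tuned by likelihood and then inserted into the formula for the optimal rule. Better penalties gave better predictions, which raises the question of how far this route can lead.

Let $X$ be a $p$-dimensional normal vector with mean zero, covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. The nonzero off-diagonal entries of $\Omega$ are the edges of the network. If the variables in a set $H$ are hidden and those in its complement $O$ are observed, then
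$$E(X_H\mid X_O)=-\Omega_{HH}^{-1}\Omega_{HO}X_O .$$
One estimate of $\Omega$ therefore supplies a forecast for every choice of $H$.

Estimation of $\Omega$ itself has been studied extensively. Lam and Fan (2009), Fan, Xue and Zou (2014) and Sun et al. (2017) extended the theory of nonconvex penalties to growing dimension. Cai, Liu and Zhou (2016) found minimax rates in matrix norms and attained them by linear programming. Such bounds carry over to plug-in rules. A related use of plug-in conditional means for imputation is analyzed by Chandrasekher, El Alaoui and Montanari (2020).

A second line of work targets the quantity of interest directly; see Cai and Liu (2011) and Molstad and Rothman (2018). Fan, Weng and Zhou (2019) proved that a particular family of plug-in estimators is suboptimal for a scalar functional of the mean and precision matrix. These results leave open whether some other estimate of $\Omega$ would serve all tasks as well as a direct method. Bickel and Ritov (2003) studied this kind of plug-in property for nonparametric estimators, without computational constraints.

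In this work we show that the answer depends on computation. When $d$ is polynomially smaller than $\sqrt n$, we determine, under the planted clique conjecture, the exact polynomial order of the error of the best efficient plug-in rule. It exceeds the error of a simple direct method by the factor $\min(\sqrt h,d/\sqrt h)$, up to $n^{o(1)}$. A single matrix that matches the direct method on all tasks can be found by exhaustive search. For larger degrees the contrast is stronger. When $d=h=n^{0.6}$, the direct method has error $O(n^{-0.1}\log p)$, whereas under the conjecture no efficient plug-in rule converges at any polynomial rate.

Planted clique was brought into sparse principal component analysis by Berthet and Rigollet (2013). Our reduction uses the Gaussianization, cloning and random rotation devices developed by Ma and Wu (2015), Gao, Ma and Zhou (2017) and Brennan, Bresler and Huleihel (2018); see also Brennan and Bresler (2019). It is also known that prescribing the form of a predictor can make learning harder [Pitt and Valiant (1988), Zhang, Wainwright and Jordan (2014)]. Here the output may be any real matrix, with no sparsity or definiteness constraint. We add two ingredients. One is a network in which the choice of $H$ routes a forecast to prescribed variables. The other is an argument that turns an accurate plug-in rule into a dimension reduction for planted clique.

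Section 2 defines the tasks and the estimators, and Section 3 relates our loss to the two applications. Section 4 constructs the hard networks. Section 5 states the results, whose proofs are in the Appendix.

**2. Methods.** Fix $M>1$. Let $\mathcal G$ be the class of symmetric $p\times p$ matrices with eigenvalues in $[1/M,M]$ and at most $d$ nonzero entries in each row. We observe independent $x_1,\dots,x_n\sim N(0,\Omega^{-1})$ with $\Omega\in\mathcal G$, and put
$$S=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad \tau=\sqrt{\frac{\log p}{n}} .$$
Throughout, $d=\lfloor n^\alpha\rfloor$, $h=\lfloor n^\gamma\rfloor$ and $p=\lfloor n^\zeta\rfloor$ for fixed rational exponents satisfying
$$0<\gamma<2\alpha,\qquad \alpha+\gamma/2<1,\qquad \zeta\ge1. \tag{2.1}$$
These conditions imply $\gamma<1$. We write $\|\cdot\|$ for the Euclidean or operator norm and $e_j$ for the $j$th coordinate vector. Positive constants $c,C,C_0,C_1$ depend only on fixed parameters such as $M$ and the exponents.

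2.1. *Tasks and plug-in rules.* A *forecasting task* is a pair $(H,t)$ with $|H|=h$ and $t\in H$. A *classification task* is a unit vector $\delta$ with at most $h$ nonzero entries. For any real $p\times p$ matrix $\Theta$, define in the two cases
$$\beta(\Theta)=-\Theta_{OH}\Theta_{HH}^{+}e_t \qquad\text{and}\qquad \beta(\Theta)=\Theta\delta, \tag{2.2}$$
where $+$ denotes the Moore–Penrose inverse. The target is $\beta(\Omega)$, and the loss of an estimate $\hat\beta$ is $\|\hat\beta-\beta(\Omega)\|^2$. A *plug-in rule* computes a matrix $\hat\Omega$ from the sample, without being given the task, and reports $\beta(\hat\Omega)$.

The estimators of Fan, Feng and Wu (2009) are of this kind. Each maximizes
$$\log\det\Theta-\operatorname{tr}(S\Theta)-\sum_{i,j}w_{ij}|\theta_{ij}| \tag{2.3}$$
over positive definite $\Theta$. The LASSO takes $w_{ij}=\lambda$. The adaptive LASSO takes weights proportional to a negative power of the absolute entries of an initial estimate. Each step of the local linear approximation (LLA) to SCAD takes $w_{ij}$ equal to the derivative of the penalty at the previous estimate. This derivative is $\lambda$ at zero.

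2.2. *Two estimates of the network.* Following Cai, Liu and Luo (2011), let $\hat\theta_j$ minimize $\|\theta\|_1$ subject to $\|S\theta-e_j\|_\infty\le C_0\tau$. As in Yuan (2010), we then pass to a nearby symmetric matrix. Let $\mathcal K$ be the convex set of symmetric $\Theta$ with eigenvalues in $[1/(2M),2M]$ such that
$$\|\Theta e_j-\hat\theta_j\|_1\le C_1d\tau,\qquad \|\Theta e_j-\hat\theta_j\|\le C_1\sqrt d\,\tau\qquad\text{for all }j. \tag{2.4}$$
The *fast estimate* $\tilde\Omega$ is any point of $\mathcal K$.

Put $s=\lceil d\sqrt h\rceil$. The *exhaustive estimate* $\check\Omega$ is any point $\Theta$ of $\mathcal K$ that also satisfies
$$|x^T(S\Theta-I)y|\le C_0\tau\sqrt s\qquad\text{for all } s\text{-sparse unit vectors }x,y. \tag{2.5}$$
It does not depend on the task, but (2.5) involves exponentially many supports. If any program in this section is infeasible, its output is arbitrary.

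2.3. *Refitting for a given task.* For a forecasting task, minimize $g^TSg$ over all vectors $g=\tilde\Omega w+e$ such that
$$g_H=e_t,\qquad w_O=0,\qquad \|w\|_1\le M\sqrt h,\qquad \|e\|_1\le 2C_1Ms\tau, \tag{2.6}$$
and report $-\hat g_O$. For a classification task, minimize $g^TSg-2\delta^Tg$ subject to $\|g-\tilde\Omega\delta\|_1\le2C_1s\tau$, and report $\hat g$.

Both are convex quadratic programs. They combine least squares over an $L_1$ ball [Greenshtein and Ritov (2004)] with the correction of a pilot estimate, as used in transfer learning [Li, Cai and Li (2022)].

**3. Application to forecasting and classification.** This section explains what the loss measures in each application.

3.1. *Forecasting.* The best forecast of $X_t$ from $X_O$ is $\beta^TX_O$, where $\beta=\beta(\Omega)$. Using $\hat\beta$ instead increases the mean squared error by
$$(\hat\beta-\beta)^T\Sigma_{OO}(\hat\beta-\beta),$$
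which is within a factor $M$ of the loss. The forecast error is Gaussian, so its mean absolute value is $\sqrt{2/\pi}$ times its root mean square. The excess absolute forecast error, the criterion of the call center study, therefore has the same order as the loss whenever the loss is bounded.

Nonsymmetric matrices are allowed in (2.2), so plug-in rules include imputation by chained linear regressions. Suppose that each $X_j$ is regressed on all other variables, with coefficient vector $a_j$, and that the hidden values are obtained as the unique solution of the equations $x_j=a_j^Tx$, $j\in H$. The result is (2.2) for the matrix with columns $e_j-a_j$.

3.2. *Linear discriminant analysis.* Consider equally likely classes $N(\pm\delta,\Sigma)$ with $\delta$ known, and let $x_1,\dots,x_n$ be the centered training data. The rule $\operatorname{sign}(g^Tx)$ has error probability
$$\Phi\bigl(-\sqrt{\delta^T\Omega\delta}\,\cos\varphi\bigr),$$
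where $\varphi$ is the angle between $g$ and $\Omega\delta$ in the inner product defined by $\Sigma$. Its excess over the Bayes error has order $1-\cos\varphi$. This is at most $C\|g-\Omega\delta\|^2$, and at least $c$ times the squared distance from $\Omega\delta$ to the line spanned by $g$. Our lower bounds are stated for distances to linear spans, so they apply to the excess error probability.

**4. Two families of networks.** Fix $\rho\in(0,1/2)$ with $(1-2\rho)^{-2}<M$. All noise variables $\varepsilon$ below are independent standard normal. Variables that are not mentioned are independent standard normal and are called *isolated*.

EXAMPLE 4.1 [Switching network]. Let $b\ge2$ be a power of two, and let $W$ be the Sylvester–Hadamard matrix of order $b$. Its entries are $\pm1$, it satisfies $W^TW=bI$, and each column has at least $b/2$ positive entries. A *switch* takes inputs $y_1,\dots,y_b$ and creates $b$ middle variables $z_i$ and one output $z$:
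$$z_i=\frac{\rho}{\sqrt b}\sum_{j=1}^bW_{ij}y_j+\varepsilon_i,\qquad z=\frac{\rho}{\sqrt b}\sum_{i=1}^bz_i+\varepsilon .$$
Arrange switches in a complete $b$-ary tree of depth $r$, with the outputs of one level serving as the inputs of the next. The tree has $b^r$ leaf inputs and one top output. Take $m$ such trees, and let $X_t$ be $\rho/\sqrt m$ times the sum of their top outputs, plus noise.

The *core* $\mathcal C$ consists of all these variables together with $h$ isolated ones, so $|\mathcal C|\le4mb^r+h$. Let $U$ be a further block of variables. Mark some of the leaves and some of the variables in $U$, and let $u$ be the indicator vector of the marked set. Give the leaves and $U$ the joint law $N(0,I+\sigma uu^T)$.

Let $B$ be the matrix of coefficients in the equations above. Its rows at the leaves and at $U$ vanish, so $u^TB=0$, and the precision matrix is
$$\Omega=(I-B)^T(I-\sigma'uu^T)(I-B)=(I-B)^T(I-B)-\sigma'uu^T,\qquad \sigma'=\frac{\sigma}{1+\sigma\|u\|^2}. \tag{4.1}$$
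Hiding $b/2$ middle variables with $W_{ij}=1$ couples the output of a switch to its $j$th input with constant strength. A suitable hidden set can thus connect $X_t$ to any chosen leaf of each tree, although the wiring does not depend on that choice.

EXAMPLE 4.2 [Masked bipartite network]. Put $k=\lfloor d/3\rfloor$ and $m=\min(h-1,k)$. Let blocks $Y$ and $U$, of sizes $m$ and $k$, have joint precision matrix
$$I-\tau(1_Y1_U^T+1_U1_Y^T).$$
Let $X_t$ be an independent standard normal variable, and add the variables
$$Z_i=\rho Y_i+\rho X_t/\sqrt m+\varepsilon_i,\qquad i=1,\dots,m.$$
Then $X_t$ is marginally independent of $U$, but $U$ helps to forecast $X_t$ once the $Z_i$ are observed.

**5. Theoretical properties.** We begin with the upper bounds.

THEOREM 5.1. *Assume (2.1), and take $C_0$ and then $C_1$ sufficiently large. Each of the following holds with probability tending to one, uniformly over $\Omega\in\mathcal G$.*

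(1) *The fast estimate can be computed in polynomial time, and $\beta(\tilde\Omega)$ has loss at most $Cd\min(d,h)\log p/n$ for all tasks simultaneously.*

(2) *The rule $\beta(\check\Omega)$ has loss at most $Cd\sqrt h\log p/n$ for all tasks simultaneously.*

(3) *For any given task, the polynomial-time refitted estimate of Section 2.3 has loss at most $Cd\sqrt h\log p/n$.*

The main result shows that efficient plug-in rules cannot match (2) and (3). Algorithms may be randomized, and they read real inputs to polynomially many digits. We use the following standard hypothesis.

PLANTED CLIQUE CONJECTURE. *Fix $\eta\in(0,1/2)$. Consider testing the random graph $G(V,1/2)$ against the same graph with a clique planted on $\lfloor V^{1/2-\eta}\rfloor$ uniformly chosen vertices. For no randomized polynomial-time test is the limit superior of the sum of the two error probabilities less than one.*

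THEOREM 5.2. *Assume (2.1) and the planted clique conjecture. Put $d_*=\min(d,\sqrt n)$. Fix $\epsilon>0$ and a polynomial-time computable integer sequence $J$ with $1\le J\le d_*/\sqrt h$. No polynomial-time algorithm maps the sample to matrices $\Theta_1,\dots,\Theta_J$ in such a way that, for all large $n$, every $\Omega\in\mathcal G$ and every forecasting task,*
$$P\Bigl(\operatorname{dist}^2\bigl(\beta(\Omega),\operatorname{span}\{\beta(\Theta_1),\dots,\beta(\Theta_J)\}\bigr)\le n^{-\epsilon}\,\frac{d_*\min(h,d_*/J)}{n}\Bigr)\ge\frac12 . \tag{5.1}$$
*The same statement holds for classification tasks.*

The case $J=1$ covers every efficient plug-in rule. For $\alpha<1/2$, it matches Theorem 5.1(1) and gives the following comparison, up to factors $n^{o(1)}$.

| Procedure | Worst-case loss |
|---|---|
| Best polynomial-time plug-in rule | $d\min(d,h)/n$, under the conjecture |
| Plug-in rule with unrestricted time | at most $d\sqrt h/n$ |
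| Polynomial-time rule given the task | at most $d\sqrt h/n$ |

If $\alpha,\gamma\ge1/2$, Theorem 5.2 excludes every polynomial rate of convergence for efficient plug-in rules, while parts (2) and (3) of Theorem 5.1 still give one. We do not claim sharpness when $\alpha>1/2>\gamma$, and we do not address the optimality of the rate $d\sqrt h/n$.

Larger values of $J$ allow several penalties and tuning parameters to be tried, with an oracle choosing the best linear combination for the task. For $\alpha<1/2$, this does not improve the exponent as long as $J\le d/h$.

Theorem 5.2 concerns guarantees over all tasks, whereas the call center study uses one split of the variables. Call an estimator *equivariant* if relabeling the variables relabels its output in distribution. The estimators defined by (2.3) are equivariant, also when they are tuned by likelihood cross-validation.

COROLLARY 5.1. *Under the assumptions of Theorem 5.2, fix one forecasting task for each $n$. No equivariant polynomial-time algorithm satisfies (5.1) for that task, for all large $n$ and all $\Omega\in\mathcal G$.*

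For the three penalties we also have an unconditional bound, provided that $\lambda$ is above the noise level.

THEOREM 5.3. *Assume (2.1) and $\alpha<1/2$. For large $n$, the matrix of Example 4.2 belongs to $\mathcal G$, and there is a task of each type for which the following holds with probability tending to one. For every $\lambda\ge C\tau$, the LASSO estimate, every adaptive LASSO estimate started from it, and every SCAD iterate started from it with the same $\lambda$ give plug-in loss at least $c\,d\min(d,h)\log p/n$ whenever they exist. The same bound holds for every linear combination of these plug-in vectors.*

## APPENDIX

We use two standard facts about $S$. First, Bernstein's inequality gives, for fixed vectors $x,y$ and $0<a\le n$,
$$P\bigl(|x^T(S-\Sigma)y|>C\|x\|\|y\|\sqrt{a/n}\bigr)\le2e^{-a}. \tag{A.1}$$

Second, let $\mathbb X$ be an $n\times p$ matrix with independent $N(0,\Gamma)$ rows, where $\Gamma$ may be singular. Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-Ce^{-cn}$,
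$$\|\mathbb Xe\|/\sqrt n\ge\tfrac14\|\Gamma^{1/2}e\|-9\bigl(\max_j\Gamma_{jj}\bigr)^{1/2}\tau\|e\|_1\qquad\text{for all }e.$$
Take $\Gamma=F^T\Sigma F$, where $F$ is a nonrandom $p\times p$ matrix with $\|F\|\le C$. With the same probability,
$$(Fe)^TS(Fe)\ge c\|Fe\|^2-C\tau^2\|e\|_1^2\qquad\text{for all }e. \tag{A.2}$$

PROOF OF THEOREM 5.1. By (2.1), $s\tau^2\to0$ and $h\le s$ for large $n$. Apply (A.1) to the pairs $(x,\Omega y)$, where $x$ and $y$ range over $1/4$-nets of the unit spheres on all supports of size $s$. There are at most $(9p)^{2s}$ such pairs. Hence $\Omega$ satisfies (2.5) with probability tending to one. Similarly, all entries of $S\Omega-I$ are at most $C_0\tau$ in absolute value. We work on these events and on (A.2) with $F=I$.

*Part* (1). Put $z=\hat\theta_j-\Omega e_j$. The vector $\Omega e_j$ is feasible and $d$-sparse, so
$$\|z\|_1\le2\sqrt d\,\|z\|,\qquad z^TSz\le2C_0\tau\|z\|_1 .$$
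Since $d\tau^2\to0$, (A.2) gives $\|z\|\le C\sqrt d\,\tau$ and $\|z\|_1\le Cd\tau$. For large $C_1$, the set $\mathcal K$ therefore contains a ball of inverse polynomial radius about $\Omega$. The ellipsoid method then finds a point of $\mathcal K$ in polynomial time.

For any $\Theta\in\mathcal K$, the symmetric matrix $\Delta=\Theta-\Omega$ satisfies
$$\|\Delta e_j\|_1\le2C_1d\tau,\qquad\|\Delta e_j\|\le2C_1\sqrt d\,\tau\qquad\text{for all }j. \tag{A.3}$$
For a forecasting task, let $v=\Omega_{HH}^{-1}e_t$, extended by zero outside $H$. Then $\|v\|\le M$. The identity $\Theta_{HH}v_H=e_t+(\Delta v)_H$ gives
$$\beta(\Theta)-\beta(\Omega)=-(\Delta v)_O+\Theta_{OH}\Theta_{HH}^{-1}(\Delta v)_H ,$$
so the loss is at most $C\|\Delta v\|^2$. For a classification task the loss is $\|\Delta\delta\|^2$. It is thus enough to bound $\|\Delta v\|$ over $h$-sparse unit vectors $v$.

The first bound in (A.3) and symmetry give $\|\Delta\|\le Cd\tau$. The second gives $\|\Delta v\|\le C\sqrt{dh}\,\tau$. This proves (1).

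*Part* (2). Let $z=(\check\Omega-\Omega)v$ for an $h$-sparse unit vector $v$. By (A.3), $\|z\|_1\le Cs\tau$. Both matrices satisfy (2.5), so $|x^TSz|\le2C_0\tau\sqrt s$ for all $s$-sparse unit $x$.

Split $z$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|z\|+\|z\|_1/\sqrt s$. Hence
$$z^TSz\le C\tau\sqrt s\,\|z\|+Cs\tau^2 .$$
Together with (A.2) and $s\tau^2\le1$, this gives $\|z\|^2\le Cs\tau^2$.

*Part* (3). Consider a forecasting task, with $v=\Omega_{HH}^{-1}e_t$ as above. Put $g^*=\Omega v$, so that $g^*_H=e_t$ and $g^*_O=-\beta(\Omega)$. By (A.3), $g^*$ is feasible in (2.6), with $w=v$.

Write $\hat g=\tilde\Omega w+e$ and $z=\hat g-g^*$. Then
$$z=\Omega(w-v)+e',\qquad e'=(\tilde\Omega-\Omega)w+e,\qquad\|e'\|_1\le Cs\tau .$$
Since $z_H=0$, we have $(w-v)_H=-\Omega_{HH}^{-1}e'_H$. Thus $z=Fe'$, where the map
$$Fy=y-\Omega_{\cdot H}\Omega_{HH}^{-1}y_H$$
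is nonrandom and has norm at most $1+M^2$. Also $z^T\Sigma g^*=z^Tv=0$. Optimality of $\hat g$ and (A.1) now give, with probability tending to one,
$$z^TSz\le-2z^T(S-\Sigma)g^*\le2\|e'\|_1\,\|F^T(S-\Sigma)g^*\|_\infty\le Cs\tau^2 .$$
By (A.2), $\|z\|^2\le Cs\tau^2$. For a classification task, the last display holds with $g^*=\Omega\delta$, $F=I$ and $e'=z$, and the conclusion follows in the same way. $\square$

LEMMA A.1. *In Example 4.1, fix $r$ and suppose that $\sigma\|u\|^2\to0$, that every tree has a marked leaf, and that $1+m(r+1)+mrb/2\le h$. Then, eventually, $\Omega$ has eigenvalues in $[1/M,M]$ and at most $\|u\|^2+m+2b+1$ nonzero entries per row. Moreover, there is a forecasting task with $H\subset\mathcal C$ such that*
$$\beta(\Omega)_U=\xi\,u_U\qquad\text{for a scalar }\xi\text{ with }|\xi|\ge c\,\sigma\sqrt m. \tag{A.4}$$
*There is also a classification task, with $\delta$ supported in $\mathcal C$, for which (A.4) holds.*

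PROOF. The matrix $B$ maps each layer of variables to the next by $\rho$ times a matrix with orthonormal rows. Hence $\|B\|=\rho$, and the eigenvalue bounds follow from (4.1).

The matrix $B^TB$ is block diagonal. Its nonzero blocks are $\rho^2I$ on the inputs of each switch, $\rho^211^T/b$ on the middle variables of each switch, and $\rho^211^T/m$ on the top outputs. Counting the nonzero entries of $I-B-B^T+B^TB-\sigma'uu^T$ gives the sparsity bound.

Choose one marked leaf in each tree, and follow the path from the top output to that leaf. At every switch on the path, hide the output, the input $y_j$ on the path, and $b/2$ middle variables with $W_{ij}=1$. Hide $t$ as well, and add isolated core variables until $|H|=h$.

The nonisolated hidden variables form layers $L_0=\{t\},L_1,\dots,L_{2r+1}$. Odd layers have $m$ elements, even layers after $L_0$ have $mb/2$ elements, and $L_{2r+1}$ consists of the chosen leaves. Put $f_l=1_{L_l}/\sqrt{|L_l|}$. Direct calculation gives, for $0\le l\le 2r$,
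$$B_{HH}f_{l+1}=\rho c_lf_l,\qquad B_{HH}^Tf_l=\rho c_lf_{l+1},\qquad c_0=1,\quad c_l=2^{-1/2}\ \ (l\ge1).$$
Also $B_{HH}f_0=B_{HH}^Tf_{2r+1}=0$, each $f_l$ is an eigenvector of $(B^TB)_{HH}$, and $u_H=\sqrt m\,f_{2r+1}$.

The span of the $f_l$ is therefore invariant under $\Omega_{HH}$. In this orthonormal basis, $\Omega_{HH}$ acts as a tridiagonal matrix $T$ with off-diagonal entries $-\rho c_l$ and eigenvalues in $[1/M,M]$. For $v=\Omega_{HH}^{-1}e_t$, the cofactor formula for the corner entry of $T^{-1}$ gives
$$f_{2r+1}^Tv=\frac{\prod_{l=0}^{2r}\rho c_l}{\det T}\ge\frac{\rho^{2r+1}}{2^rM^{2r+2}} .$$
By (4.1), $\Omega_{UH}=-\sigma'u_Uu_H^T$. Hence $\beta(\Omega)_U=\sigma'\sqrt m\,(f_{2r+1}^Tv)\,u_U$, which is (A.4). For classification, take $\delta=f_{2r+1}$, so that $(\Omega\delta)_U=-\sigma'\sqrt m\,u_U$. $\square$

PROOF OF THEOREM 5.2. Suppose that an algorithm satisfies (5.1) for one of the two types of task. We construct a test for planted clique.

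*Step 1: Parameters.* Choose a rational $\eta$ with $0<\eta<\min(\epsilon,\gamma,1-\gamma)/12$. Given a graph on $V$ vertices, put
$$n=\lfloor V/\log V\rfloor,\qquad q=\lfloor V^{1/2-\eta}\rfloor/V,\qquad r=\lceil1/\eta\rceil .$$
Let $b$ be the least power of two with $b^r\ge(\log V)^2/q$. Then $b^r\le2^r(\log V)^2/q$, and $b\le V^\eta$ for large $V$. Define
$$k=\lfloor V^{-2\eta}d_*\rfloor,\qquad m=\lfloor V^{-5\eta}\min(h,d_*/J)\rfloor,\qquad N=\lfloor k/q\rfloor,\qquad R=\lfloor V/(4N)\rfloor .$$
Since $d_*/J\ge\sqrt h$, both $k$ and $m$ grow polynomially, and $m+b=o(k)$. Furthermore,
$$N\sim d_*V^{1/2-\eta}=o(n),\qquad Rk\asymp V^{1/2-\eta},\qquad kq\to0,\qquad mb=o(h).$$

Let $\mathcal C$ be the core of Example 4.1 with these values of $m,b,r$. Using $Jh\le d_*\sqrt h$, we obtain
$$\frac{J|\mathcal C|}{N}\le C\,\frac{Jm(\log V)^2}{k}+\frac{d_*\sqrt h}{N}\le CV^{-3\eta}(\log V)^2. \tag{A.5}$$
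In particular, $|\mathcal C|+N\le p$ for large $V$.

Take two disjoint sets of $V'=\lfloor V/2\rfloor$ vertices, called rows and columns. Among the columns, fix disjoint sets $U_0,U_1,\dots,U_R$, where $U_0$ consists of $m$ groups of size $b^r$ and $|U_i|=N$ for $i\ge1$. Let $A$ and $K$ be the sets of clique rows and clique columns, and put $K_i=K\cap U_i$. Under the null hypothesis, put $A=K=\varnothing$.

Under the alternative, hypergeometric tail bounds show that, with probability tending to one,
$$\tfrac12qV'\le|A|\le2qV',\qquad|K_0|\le k,\qquad k/2\le|K_i|\le2k\quad(1\le i\le R), \tag{A.6}$$
and every group in $U_0$ meets $K$. Here we use $E|K_0|=qmb^r=o(k)$, and the fact that a given group misses $K$ with probability at most $(1-q)^{b^r}\le e^{-(\log V)^2}$. When treating the alternative, we condition on a clique with these properties.

*Step 2: Gaussian data.* This step uses the known devices credited in Section 1. The row-by-column adjacency entries equal one on $A\times K$ and are independent fair bits elsewhere.

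Put $\nu=1/\log V$, and let $\phi$ be the standard normal density. Replace each one by a draw from $N(\nu,1)$. Replace each zero by a draw from the density proportional to $\{2\phi(x)-\phi(x-\nu)\}_+$. The latter can be sampled by rejection from $\phi$ with acceptance probability at least $1/2$; we stop after $V$ attempts.

The function $2\phi(x)-\phi(x-\nu)$ integrates to one and is negative only if $x>(\log2)/\nu$. Its negative part thus has mass at most $e^{-c(\log V)^2}$. A fair bit is therefore mapped to within $Ce^{-c(\log V)^2}$ of $N(0,1)$ in total variation. At a total cost $o(1)$, we may take the transformed matrix to be
$$Z=\nu1_A1_K^T+G,$$
where $G$ has independent standard normal entries.

With an independent copy $G'$ of $G$, form $Z'=(Z+G')/\sqrt2$ and $Z''=(Z-G')/\sqrt2$. Given the clique, these matrices are independent. Each has mean $\nu1_A1_K^T/\sqrt2$ and independent standard normal noise.

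Multiply $Z'$ on the left by a Haar-distributed orthogonal matrix and keep the first $n$ rows. The rotation preserves the law of the noise and replaces $1_A$ by $\sqrt{|A|}\,\omega$, where $\omega$ is uniform on the unit sphere and independent of the noise. By Diaconis and Freedman (1987), the first $n$ coordinates of $\sqrt{V'}\,\omega$ are within total variation distance $2(n+3)/(V'-n-3)=o(1)$ of $N(0,I_n)$. At a further cost $o(1)$, the retained rows are therefore independent draws from
$$N(0,I+\sigma1_K1_K^T),\qquad\sigma=\frac{\nu^2|A|}{2V'}, \tag{A.7}$$
independent of $Z''$. Under (A.6), $\sigma\asymp\nu^2q$.

*Step 3: Dimension reduction.* For each $i=1,\dots,R$, build a sample from Example 4.1 as follows. Use the columns $U_0$ of the data (A.7) as the leaves, with one group per tree. Use the columns $U_i$ as the block $U$. Generate all other variables with fresh noise. This requires no knowledge of the clique.

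Run the algorithm on this sample, obtaining $\Theta_1,\dots,\Theta_J$. Let $P_i$ be the orthogonal projection in $\mathbb R^{U_i}$ onto the span of the columns of the $J$ submatrices $(\Theta_j)_{U\mathcal C}$. By (A.5),
$$Q:=\sum_{i=1}^R\operatorname{rank}P_i\le RJ|\mathcal C|\le CV^{1-3\eta}(\log V)^2. \tag{A.8}$$

Under the alternative, the marked set in run $i$ is $K_0\cup K_i$, which has at most $3k$ elements. Lemma A.1 applies. Since $3k+m+2b+1\le d$, the precision matrix $\Omega_i$ of this run belongs to $\mathcal G$. For the task supplied by the lemma, $\beta(\Omega_i)_U$ is a multiple of $1_{K_i}$, and
$$\|\beta(\Omega_i)_U\|^2\ge c\sigma^2mk\ge c\,V^{-1-9\eta}(\log V)^{-4}\,d_*\min(h,d_*/J).$$
As $9\eta<\epsilon$, this is eventually more than twice the error level in (5.1).

The set $H$, or the support of $\delta$, lies in $\mathcal C$. By (2.2), every vector $\beta(\Theta_j)_U$ therefore lies in the range of $P_i$. This is the only property of plug-in rules that we use. The task depends on the unknown clique, but $P_i$ is computed without it. On the event in (5.1), we conclude that
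$$\|P_i1_{K_i}\|^2\ge|K_i|/2\ge k/4. \tag{A.9}$$

The expected fraction of runs satisfying (A.9) is at least $1/2$. Whatever the dependence between runs, this fraction is at least $1/4$ with probability at least $1/3$. On that event,
$$\Lambda:=\frac{\nu^2}{2}\sum_{i=1}^R\|P_i1_{K_i}\|^2\ge\frac{\nu^2Rk}{32}\ge\frac{cV^{1/2-\eta}}{(\log V)^2}. \tag{A.10}$$

*Step 4: The test.* For each row $l$ of $Z''$, let $z_{l,i}$ be its restriction to $U_i$, and put
$$T_l=\sum_{i=1}^R\|P_iz_{l,i}\|^2-Q .$$
Reject the null hypothesis if $\max_lT_l>V^{1/2-5\eta/4}$.

Condition on the projections, which are independent of $Z''$ given the clique. Under the null hypothesis, $T_l+Q$ has the $\chi^2_Q$ law. Laurent and Massart (2000) give
$$P\bigl(\chi^2_Q-Q>2\sqrt{Qa}+2a\bigr)\le e^{-a}.$$
Taking $a=2\log V$ and using (A.8) and a union bound, we find that the rejection probability tends to zero.

Under the alternative, fix $l\in A$. Then $T_l$ has mean $\Lambda$ and variance $2Q+4\Lambda$. On the event (A.10), the threshold is $o(\Lambda)$ and the variance is $o(\Lambda^2)$. Chebyshev's inequality shows that the test rejects with conditional probability tending to one. The sum of the two error probabilities is thus at most $2/3+o(1)$.

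All steps take polynomial time. We have described sampling and rotation in exact arithmetic. Performing them with polynomially more digits than the algorithm reads changes its inputs with probability $o(1)$, because each simulated coordinate has a bounded density. The projections can be computed exactly from its rational outputs. The test contradicts the planted clique conjecture. $\square$

PROOF OF COROLLARY 5.1. The class $\mathcal G$ is invariant under relabeling, and any forecasting task can be relabeled into any other. An equivariant algorithm satisfying (5.1) for one task would therefore satisfy it for all tasks, contrary to Theorem 5.2. $\square$

PROOF OF THEOREM 5.3. Let $B$ be the coefficient matrix of the equations defining the $Z_i$ in Example 4.2. Then $\|B\|=\sqrt2\rho$ and
$$\Omega=(I-B)^T(I-B)-\tau(1_Y1_U^T+1_U1_Y^T).$$
The last term has norm $\tau\sqrt{mk}\le d\tau\to0$. Each row has at most $\max(2m+1,k+3)$ nonzero entries. Hence $\Omega\in\mathcal G$ for large $n$.

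Let $H$ consist of $t$, the block $Y$ and enough isolated variables to make $|H|=h$. Put $f=1_Y/\sqrt m$. The span of $e_t$ and $f$ is invariant under $\Omega_{HH}$, which acts there with diagonal entries $1+\rho^2$ and off-diagonal entries $\rho^2$. It follows that
$$\beta(\Omega)_U=-\frac{\rho^2}{1+2\rho^2}\,\tau\sqrt m\;1_U .$$
For classification, take $\delta=f$, which gives $\beta(\Omega)_U=-\tau\sqrt m\,1_U$. In both cases
$$\|\beta(\Omega)_U\|^2\ge c\,d\min(d,h)\tau^2. \tag{A.11}$$

Every covariance between a variable in $U$ and a variable outside $U$ is at most $\tau/(1-\tau^2mk)$ in absolute value. By (A.1), the corresponding sample covariances are all at most $C\tau$ in absolute value, with probability tending to one. We work on this event.

Suppose that the weights in (2.3) are at least $C\tau$ on all these pairs. Setting the entries of $\Theta$ between $U$ and its complement to zero does not increase $\operatorname{tr}(S\Theta)+\sum w_{ij}|\theta_{ij}|$. By Fischer's inequality, it strictly increases $\log\det\Theta$ unless those entries already vanish. Every maximizer is therefore block diagonal. This is the screening property of Witten, Friedman and Simon (2011) and Mazumder and Hastie (2012).

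The argument applies to the LASSO with $\lambda\ge C\tau$. The adaptive LASSO then puts infinite weight on these pairs. Each LLA step puts weight $\lambda$ on them, so all SCAD iterates are block diagonal by induction. For each of these estimates $\beta(\hat\Omega)_U=0$, and (A.11) completes the proof. $\square$
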